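# A short proof of the optimal strategy for mean-variance asset-liability management with cash flow under an uncertain exit time

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liu, Sun, and Chen used dynamic programming to obtain the optimal strategy of a multi-period mean-variance model with a liability, a random cash flow, and an exogenous exit time. We prove their result from one linear identity and a telescoping sum, without a value function or an auxiliary problem. We assume that the data of different periods are independent and square integrable, that the excess returns have a positive definite covariance matrix, and that the last date is reached with positive probability. Within a period, any correlation among assets, liability, and cash flow is allowed. The proof also gives uniqueness and the exact loss of every other admissible strategy. The published strategy is confirmed, while the accompanying formula for the expected wealth lacks a factor, which we restore.

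## 1 Introduction

The mean-variance criterion of Markowitz [1] is harder to optimize over several periods than over one, because the variance does not obey the tower property. Li and Ng [2] dealt with this by embedding the problem in a family of quadratic control problems. Leippold et al. [3] treated assets and liabilities by orthogonal projections. Yao et al. [4] studied a model with an uncontrolled cash flow and an uncertain horizon.

Cui et al. [5] removed the auxiliary problem by splitting the state into its mean and its deviation from the mean. Yi et al. [6] applied this mean-field formulation to an uncertain exit time, and Cui et al. [7] added a liability. Liu et al. [8] then included a cash flow correlated with both the assets and the liability; see also the thesis [9]. The proof in [8] posits a quadratic cost-to-go functional with seven coefficient sequences, expands it, minimizes it, and substitutes the minimizer back. Even without liability and cash flow, this method needs a separate lemma to discard terms whose mean vanishes only unconditionally [5, Lemma 3].

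Other methods are known for related problems. Elliott et al. [10] solved discrete-time mean-field linear-quadratic problems by Riccati equations and completion of squares. Zhang and Qi [11] used a maximum principle with a costate that is linear in the state and its mean. Both results are stated for scalar noise and a purely quadratic cost, and both lead to coupled matrix Riccati equations. In quadratic hedging, Schweizer [12] and Černý and Kallsen [13] built the optimal strategy from successive regressions. Deng and Zou [14] treated several dates with fixed targets, verifying an orthogonality condition through product expansions and a backward induction.

In this paper, we prove Theorem 1 of [8], with one correction, for independent periods with nondegenerate excess returns. The proof rests on one observation. Under the proposed strategy, the marginal cost of wealth is a combination of three one-period random variables, and each of them is orthogonal to the excess returns. The three orthogonality relations are the three terms of the strategy, and the three means are the three recursions that define its coefficients. Optimality then follows by summing over time. The other four sequences of [8] never appear, and no quadratic form in the state or the control is expanded or minimized.

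The general ideas are not ours. Deducing optimality from orthogonality is standard, and [14, Proposition 3.1] is the closest instance that we know. Our marginal cost is a costate in the sense of [11], and least-squares residuals are used in [3,12,13,14]. Our contribution is the three-term decomposition (12), which reduces the verification in this model to inspection. The proof uses no result from these papers.

Section 2 states the model, and Section 3 gives its mean-field form. Section 4 contains the theorem, the correction, and the efficient frontier. Section 5 checks the correction on an example, and Section 6 concludes. The proofs are in the Appendix.

## 2 Multi-period mean-variance portfolio selection model

The market has one risk-free asset and $n$ risky assets. In period $t=0,\dots,T-1$, the risk-free asset has a deterministic gross return $s_t>0$, written both $n_t$ and $s_t$ in [8]. The vector of excess returns is $D_t$, the cash flow is $c_t$, and the liability is multiplied by $y_t$. The initial wealth $w_0$ and liability $Q_0$ are deterministic. The investor leaves at an exogenous time, which equals $t\in\{1,\dots,T\}$ with probability $p_t\ge0$. We put $p_0=0$ and assume the following.

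- **(A1)** The vectors $(D_t,c_t,y_t)$, $t=0,\dots,T-1$, are independent and have finite second moments.
- **(A2)** Each matrix $\Sigma_t=\operatorname{Cov}(D_t)$ is positive definite.
- **(A3)** $p_T>0$.

Assumption (A1) is the independence used in [8], and (A2) is weaker than the condition $\operatorname{Cov}(D_t,y_t)\succ0$ imposed there on the joint covariance matrix. Assumption (A3) is implicit in [8], whose formulas divide by $p_T$. If it fails, one replaces $T$ by the last date with $p_t>0$.

Write $\mu_t=\mathbb E[D_t]$ and $M_t=\mathbb E[D_tD_t']=\Sigma_t+\mu_t\mu_t'$, and set

$$
\begin{aligned}
Z_t&=\mu_t'M_t^{-1}\mu_t, & \overline Z_t&=\mathbb E[y_tD_t']M_t^{-1}\mu_t,\\
\widehat Z_t&=\mathbb E[c_tD_t']M_t^{-1}\mu_t, & \check Z_t&=\mathbb E[y_tD_t']M_t^{-1}\mathbb E[y_tD_t].
\end{aligned}\tag{1}
$$

Since $\Sigma_t=M_t-\mu_t\mu_t'$, we have, as in [5, Lemma 2],

$$
\Sigma_tM_t^{-1}\mu_t=(1-Z_t)\mu_t. \tag{2}
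$$

If $\mu_t\ne0$, multiplying (2) by $\mu_t'M_t^{-1}$ gives $Z_t(1-Z_t)>0$. Hence $0\le Z_t<1$ in all cases.

Let $\mathcal F_t$ be generated by the data of the periods before $t$. A strategy $v=(v_0,\dots,v_{T-1})$ lists the amounts held in the risky assets. It is *admissible* if each $v_t$ is $\mathcal F_t$-measurable and square integrable. For $\lambda>0$, the problem of [8] is

$$
\begin{cases}
\min\ \ J(v)=\displaystyle\sum_{t=1}^Tp_t\big\{\operatorname{Var}(w_t-Q_t)-\lambda\mathbb E[w_t-Q_t]\big\},\\[1mm]
\text{s.t.}\ \ w_{t+1}=s_tw_t+D_t'v_t+c_t,\qquad Q_{t+1}=y_tQ_t.
\end{cases}\tag{3}
$$

By independence, $w_t$ and $Q_t$ are square integrable under every admissible strategy. Conversely, the second-moment matrix of $(1,D_t)$ is positive definite, so $w_{t+1}\in L^2$ forces $w_t,v_t\in L^2$. Thus every adapted strategy for which $J$ is defined and finite is admissible, including the Markov controls of [8].

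## 3 Mean-field formulation

For a random variable or vector $X$, write $X^\circ=X-\mathbb E[X]$. Since $(D_t,c_t,y_t)$ is independent of $\mathcal F_t$, taking expectations in (3) gives

$$
\mathbb E[w_{t+1}]=s_t\mathbb E[w_t]+\mu_t'\mathbb E[v_t]+\mathbb E[c_t],\qquad
\mathbb E[Q_{t+1}]=\mathbb E[y_t]\mathbb E[Q_t]. \tag{4}
$$

Subtracting (4) from the dynamics in (3), we get $w_0^\circ=Q_0^\circ=0$ and

$$
w_{t+1}^\circ=s_tw_t^\circ+D_t'v_t^\circ+(D_t^\circ)'\mathbb E[v_t]+c_t^\circ,\qquad
Q_{t+1}^\circ=y_tQ_t^\circ+y_t^\circ\,\mathbb E[Q_t]. \tag{5}
$$

Problem (3) is therefore the same as its mean-field form

$$
\min\ \sum_{t=1}^Tp_t\big\{\mathbb E[(w_t^\circ-Q_t^\circ)^2]-\lambda\mathbb E[w_t-Q_t]\big\}\quad\text{subject to (4) and (5)}. \tag{6}
$$

## 4 The optimal strategy

We need three sequences, defined by $\beta_T=\eta_T=\zeta_T=p_T$ and

$$
\begin{aligned}
\beta_t&=s_t^2(1-Z_t)\beta_{t+1}+p_t,\\
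\eta_t&=s_t(\mathbb E[y_t]-\overline Z_t)\eta_{t+1}+p_t,\\
\zeta_t&=s_t\zeta_{t+1}+p_t.
\end{aligned}\tag{7}
$$

All $\beta_t$ are positive, so we may put

$$
k_t=\frac{\eta_{t+1}}{\beta_{t+1}},\qquad h_t=\frac{\lambda\zeta_{t+1}}{2\beta_{t+1}}.
$$

The proof of the following theorem has two steps. The first decomposes the marginal cost of wealth, and the second sums over the periods.

**Theorem 1.** *Under (A1)–(A3), problem (3), or equivalently (6), has an almost surely unique optimal admissible strategy $v^*$. With $w$ denoting its wealth, it is given by*

$$
v_t^*-\mathbb E[v_t^*]=-s_t(w_t-\mathbb E[w_t])M_t^{-1}\mu_t+k_t(Q_t-\mathbb E[Q_t])M_t^{-1}\mathbb E[y_tD_t], \tag{8}
$$

$$
\mathbb E[v_t^*]=-\Sigma_t^{-1}\big(\operatorname{Cov}(D_t,c_t)-h_t\mu_t-k_t\mathbb E[Q_t]\operatorname{Cov}(D_t,y_t)\big). \tag{9}
$$

*The optimal expected wealth is*

$$
\begin{gathered}
\mathbb E[w_t]=w_0\prod_{l=0}^{t-1}s_l+\sum_{j=0}^{t-1}g_j\prod_{l=j+1}^{t-1}s_l,\\
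g_j=\frac{\mathbb E[c_j]-\widehat Z_j+h_jZ_j+k_j\mathbb E[Q_j]\big(\overline Z_j-Z_j\mathbb E[y_j]\big)}{1-Z_j},
\end{gathered}\tag{10}
$$

*where empty products equal $1$. Moreover, if an admissible strategy $v$ has wealth $w_t+d_t$, then*

$$
J(v)-J(v^*)=\sum_{t=1}^Tp_t\operatorname{Var}(d_t). \tag{11}
$$

Formulas (8) and (9) are exactly the strategy of [8, Theorem 1]. It is a function of $(w_t,Q_t)$, so it is also optimal among Markov controls.

**Remark 1.** In place of $g_j$, the expected wealth printed in [8] has

$$
\big(\mathbb E[c_j]+h_j-\widehat Z_j-\mathbb E[y_j]+\overline Z_j\big)\frac{Z_j}{1-Z_j}-\widehat Z_j+\overline Z_j+\mathbb E[c_j].
$$

This equals $g_j$ with the factor $k_j\mathbb E[Q_j]$ replaced by $1$. The printed formula is false in general: it can depend on $y_j$ even when $Q_0=0$, and Section 5 gives a numerical counterexample. We therefore prove (10) instead. When $Q_0=0$ and $c_t=0$, we get $g_j=h_jZ_j/(1-Z_j)$, in agreement with [5, Proposition 1] and [8, Remark 1].

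The argument in [8] also produces the optimal value, although this is not part of the theorem. To recover it, let $f_t=c_t-k_t\mathbb E[Q_t]y_t$, let $g_t^0$ be $g_t$ with $h_t$ replaced by $0$, and define

$$
\begin{aligned}
\sigma_t^2&=\operatorname{Var}(f_t)-\operatorname{Cov}(D_t,f_t)'\Sigma_t^{-1}\operatorname{Cov}(D_t,f_t),\\
K&=\sum_{t=0}^{T-1}\frac{\zeta_{t+1}^2Z_t}{\beta_{t+1}(1-Z_t)},\\
m_0&=\zeta_0w_0+\sum_{t=0}^{T-1}\zeta_{t+1}g_t^0-\sum_{t=1}^Tp_t\mathbb E[Q_t],\\
V_0&=\sum_{t=1}^Tp_t\operatorname{Var}(Q_t)+\sum_{t=0}^{T-1}\beta_{t+1}\Big\{\sigma_t^2-k_t^2\big(\check Z_t\operatorname{Var}(Q_t)+\operatorname{Var}(y_t)\mathbb E[Q_t]^2\big)\Big\}.
\end{aligned}
$$

None of these quantities depends on $\lambda$.

**Corollary 1.** *Under (A1)–(A3), the quantities $m=\sum_tp_t\mathbb E[w_t-Q_t]$ and $V=\sum_tp_t\operatorname{Var}(w_t-Q_t)$ of the optimal strategy are*

$$
m=m_0+\lambda K/2,\qquad V=V_0+\lambda^2K/4,
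$$

*and $J(v^*)=V-\lambda m$. If some $\mu_t\neq0$, then $K>0$, and varying $\lambda>0$ traces the efficient frontier $V=V_0+(m-m_0)^2/K$ for $m>m_0$.*

## 5 Numerical example

**Example 1.** Take $T=n=1$, $s_0=1.05$, $w_0=3$, $Q_0=2$, and $\lambda=1$, with the moments in Table 1. The covariance matrix is positive definite, so the assumptions of [8] hold.

**Table 1:** Means and covariances

| | Mean | Cov. with $D_0$ | Cov. with $c_0$ | Cov. with $y_0$ |
|---|---|---|---|---|
| $D_0$ | 0.1 | 0.04 | 0.01 | 0.02 |
| $c_0$ | 1 | 0.01 | 0.04 | 0 |
| $y_0$ | 1.1 | 0.02 | 0 | 0.04 |

Directly from (3),

$$
J(v_0)=(0.04v_0^2-0.06v_0+0.2)-(0.1v_0+1.95).
$$

The minimizer is $v_0=2$, which gives $\mathbb E[w_1]=4.35$ and $\operatorname{Var}(w_1-Q_1)=0.24$.

On the other hand, $Z_0=0.2$, $\overline Z_0=0.26$, $\widehat Z_0=0.22$, $k_0=1$, and $h_0=0.5$. Formula (9) gives $v_0^*=2$, formula (10) gives $\mathbb E[w_1]=3.15+1.2=4.35$, and Corollary 1 gives $V=0.1775+0.0625=0.24$. The expression printed in [8] gives $\mathbb E[w_1]=3.15+1.15=4.30$, which is incorrect.

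## 6 Conclusion

Under (A1)–(A3), the strategy of Liu et al. is optimal because it makes the marginal cost of wealth conditionally orthogonal to the excess returns in every period. This takes one substitution to check, and it gives uniqueness and the loss formula (11) as well. Independence between periods is what makes the coefficients deterministic. Serially dependent returns and portfolio constraints are not covered here and are natural next cases.

## Appendix

### The Proof of Theorem 1

*Proof.* The right side of (8) has mean zero and that of (9) is deterministic. Their sum therefore defines, forward in time, an admissible strategy $v^*$ satisfying both equations. Let $w$ be its wealth, and put

$$
G_t=w_t^\circ-Q_t^\circ-\frac\lambda2,\qquad Y_t=\beta_tw_t^\circ-\eta_tQ_t^\circ-\frac\lambda2\zeta_t .
$$

Note that $Y_T=p_TG_T$.

*Step 1.* Inserting (8) into (5) gives

$$
Y_{t+1}=s_t\beta_{t+1}w_t^\circ\,a_t-\eta_{t+1}Q_t^\circ\,b_t+e_t, \tag{12}
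$$

where

$$
\begin{aligned}
a_t&=1-D_t'M_t^{-1}\mu_t,\\
b_t&=y_t-D_t'M_t^{-1}\mathbb E[y_tD_t],\\
e_t&=\beta_{t+1}\big((D_t^\circ)'\mathbb E[v_t^*]+c_t^\circ-k_t\mathbb E[Q_t]y_t^\circ-h_t\big).
\end{aligned}
$$

These three variables and $D_t$ are jointly independent of $\mathcal F_t$. We have $\mathbb E[D_ta_t]=\mathbb E[D_tb_t]=0$ by the definition of $M_t$, and $\mathbb E[D_te_t]=0$ is equation (9). The means of $a_t$, $b_t$, and $e_t$ are $1-Z_t$, $\mathbb E[y_t]-\overline Z_t$, and $-\lambda\zeta_{t+1}/2$. Hence (12) and the recursions (7) yield

$$
\mathbb E[D_tY_{t+1}\mid\mathcal F_t]=0,\qquad s_t\,\mathbb E[Y_{t+1}\mid\mathcal F_t]=Y_t-p_tG_t. \tag{13}
$$

*Step 2.* Let $v=v^*+u$ be admissible, with wealth $w+d$. Then $d_0=0$ and $d_{t+1}=s_td_t+D_t'u_t$. The variables $Y_{t+1}$, $d_t$, and $D_t'u_t$ are square integrable, so conditioning on $\mathcal F_t$ and using (13) gives

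$$
\mathbb E[Y_{t+1}d_{t+1}]=\mathbb E[Y_td_t]-p_t\mathbb E[G_td_t].
$$

Summing over $t=0,\dots,T-1$, with $d_0=0$ and $Y_T=p_TG_T$, we obtain $\sum_{t=1}^Tp_t\mathbb E[G_td_t]=0$. Since $2\mathbb E[G_td_t]=2\operatorname{Cov}(w_t-Q_t,d_t)-\lambda\mathbb E[d_t]$, it follows that

$$
J(v)-J(v^*)=\sum_{t=1}^Tp_t\big\{\operatorname{Var}(d_t)+2\mathbb E[G_td_t]\big\}=\sum_{t=1}^Tp_t\operatorname{Var}(d_t)\ge0.
$$

This proves (11) and the optimality of $v^*$.

If $v$ is also optimal, then $d_T$ is constant because $p_T>0$. Whenever $d_{t+1}$ is constant, $u_t'\Sigma_tu_t=\operatorname{Var}(d_{t+1}\mid\mathcal F_t)=0$, so $u_t=0$ and $d_t=d_{t+1}/s_t$ is constant as well. Thus $u=0$ almost surely.

Finally, (2) says that $\mu_t'\Sigma_t^{-1}=\mu_t'M_t^{-1}/(1-Z_t)$. Applying this to (9) gives

$$
\mu_t'\mathbb E[v_t^*]=\frac{Z_t\mathbb E[c_t]-\widehat Z_t+h_tZ_t+k_t\mathbb E[Q_t]\big(\overline Z_t-Z_t\mathbb E[y_t]\big)}{1-Z_t}=g_t-\mathbb E[c_t].
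$$

So (4) reads $\mathbb E[w_{t+1}]=s_t\mathbb E[w_t]+g_t$, and iterating gives (10). □

### The Proof of Corollary 1

*Proof.* By (10) and the recursion for $\zeta_t$, we have $\sum_{t=1}^Tp_t\mathbb E[w_t]=\zeta_0w_0+\sum_{t=0}^{T-1}\zeta_{t+1}g_t$. Since $g_t=g_t^0+h_tZ_t/(1-Z_t)$, this gives $m=m_0+\lambda K/2$.

For $V$, we take variances in (12). The term $e_t$ is uncorrelated with the other two, because $w_t^\circ$ and $Q_t^\circ$ are centered and independent of $(a_t,b_t,e_t)$. Orthogonality to $D_t$ gives

$$
\mathbb E[a_t^2]=1-Z_t,\qquad \mathbb E[a_tb_t]=\mathbb E[y_t]-\overline Z_t,\qquad \mathbb E[b_t^2]=\mathbb E[y_t^2]-\check Z_t .
$$

Writing (9) as $\mathbb E[v_t^*]=\Sigma_t^{-1}(h_t\mu_t-\operatorname{Cov}(D_t,f_t))$ and using (2), we find

$$
\operatorname{Var}(e_t)=\beta_{t+1}^2\Big(\sigma_t^2+\frac{h_t^2Z_t}{1-Z_t}\Big).
$$

Also, $\operatorname{Var}(Q_{t+1})=\mathbb E[y_t^2]\operatorname{Var}(Q_t)+\operatorname{Var}(y_t)\mathbb E[Q_t]^2$. Now put

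$$
\Phi_t=\beta_t\operatorname{Var}(w_t)-2\eta_t\operatorname{Cov}(w_t,Q_t)=\frac{\operatorname{Var}(Y_t)-\eta_t^2\operatorname{Var}(Q_t)}{\beta_t}.
$$

The preceding formulas and (7) give

$$
\begin{aligned}
\Phi_{t+1}={}&\Phi_t-p_t\{\operatorname{Var}(w_t-Q_t)-\operatorname{Var}(Q_t)\}\\
&+\beta_{t+1}\Big\{\sigma_t^2+\frac{h_t^2Z_t}{1-Z_t}-k_t^2\big(\check Z_t\operatorname{Var}(Q_t)+\operatorname{Var}(y_t)\mathbb E[Q_t]^2\big)\Big\}.
\end{aligned}
$$

Summing over $t$, with $\Phi_0=0$ and $\Phi_T=p_T\{\operatorname{Var}(w_T-Q_T)-\operatorname{Var}(Q_T)\}$, gives $V=V_0+\lambda^2K/4$. If some $\mu_t\ne0$, then $Z_t>0$ and hence $K>0$. Eliminating $\lambda$ gives the frontier. □
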